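\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{{\rm d}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\title{\textbf{Partial Escape to Infinity for Convex Functions and Sets}}
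\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal cones and subdifferentials at infinity depend on an index set that specifies which variables escape. We ask which families of sets can occur, as the index set varies, as the limiting subdifferentials at infinity of a single convex function $f$, and we give a complete answer. The family is encoded by a field of subspaces on $\cl(\dom f^*)$: at each slope, take the linear functionals that stay bounded while subgradients approach that slope. We prove that such fields are characterized by two local conditions and one global condition. The latter says that the field is constant on every polytope into whose relative interior it points from each vertex. Every field with these properties comes from a real analytic convex function with Lipschitz gradient. The global condition couples different variables, and already in $\R^3$ it cannot be restricted to polytopes with a bounded number of vertices. For each fixed index set, we also determine all limiting normal cones at infinity of convex sets with a prescribed recession cone.
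\end{abstract}

\section{Introduction}

Let $f$ be a convex function on $\R^n$, and let subgradients $v_k\in\partial f(x_k)$ converge to $v$. Thus $x_k$ minimizes the tilted function $f-\langle v_k,\cdot\rangle$, and for $v=0$ we have a stationary sequence in the sense of \cite{AC}. Such a sequence may be unbounded while some of its coordinates remain bounded. This distinction is recorded by the sets
\begin{equation}\label{eq: partial}
\partial^M f(\infty_I)=\Limsup_{\|\pi_I(x)\|\to\infty}\partial f(x),\qquad \emptyset\ne I\subset\{1,\dots,n\},
\end{equation}
where $\pi_I(x)=(x_i)_{i\in I}$.

Cones at infinity relative to an index set were introduced by Nguyen and Pham \cite{NP} in the Clarke form, and by Kim, Nguyen, and Pham \cite{KNP} in the limiting form; see \cite{KPTT,KTN} for coderivative and directional versions. Bao and Nam \cite{BN} examined the convex case. They bounded these objects by recession data \cite[Proposition~3.9, Theorem~4.9]{BN}, computed the Clarke cones of a polyhedron for every $I$ \cite[Theorem~3.13]{BN}, and noted that the limiting cone of a convex set need not be convex \cite[Example~3.3]{BN}. For their marginal-function rule \cite[Proposition~4.24]{BN} they used a subdifferential in which only some of the variables escape. The set \eqref{eq: partial} is its limiting counterpart.

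When $I=\{1,\dots,n\}$, the set \eqref{eq: partial} is the boundary of $D_f:=\cl(\dom f^*)$. This follows from Rockafellar's local boundedness theorem \cite{R69} applied to $\partial f^*$. Recently, V.~Nguyen \cite{VN} found the directions and rates of escape of tilted minimizers near a boundary slope, assuming an asymptotic expansion of $f$. For a proper subset $I$, however, \eqref{eq: partial} is not determined by $D_f$ and $\dom f$ (Example~\ref{ex: basic}). This leads to a question that, to our knowledge, has not been considered:
\begin{quote}
\emph{Which families $\{\partial^M f(\infty_I)\}_I$ arise from convex functions? In particular, does boundedness of one variable at some slopes restrict the escape of another variable at other slopes?}
\end{quote}

We obtain the following results.
\begin{itemize}
\item We encode the family by a field of subspaces $E_f$ on $D_f$ and show that $E_f$ has three properties, one of which is a rigidity property on polytopes (Theorem~\ref{thm: necessity}). It follows that $D_f$ has a canonical partition into relatively open convex cells, and that each $\partial^Mf(\infty_I)$ is a union of cells (Corollary~\ref{cor: cells}).

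\item Our main result is the converse (Theorem~\ref{thm: main}). On any nonempty closed convex set, every field with these three properties is of the form $E_f$. This characterizes the possible families (Corollary~\ref{cor: family}). For one index set, the polytope condition reduces to convexity of the sections of the complement (Corollary~\ref{cor: single}).

\item Different variables do restrict one another, and the polytope condition cannot be shortened to polytopes with few vertices (Examples~\ref{ex: polygon} and~\ref{ex: square}).

\item For a fixed index set and a fixed recession cone, we find all limiting normal cones at infinity of closed convex sets, and hence all their tangent cones at infinity (Theorem~\ref{thm: sets}, Corollary~\ref{cor: tangent}).
\end{itemize}

Two ideas from other fields are related to ours. Partitions into relatively open convex sets are central in martingale transport \cite{DT,OS}, and our cells resemble the asymptotically affine components that Ob\l\'oj and Siorpaes attach to a sequence of convex functions \cite[Section~3.2]{OS}. The polytope condition plays a role similar to that of acyclicity in revealed preference theory \cite{Af,Ho}, where a utility function is built from prescribed directions of its gradient. We use no results from these works.

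Section~2 fixes the notation. Section~3 introduces the field $E_f$ and proves the necessary conditions, and Section~4 proves that they are sufficient. Section~5 treats convex sets, and Section~6 lists open questions.

\section{Preliminaries}

We write $B(x;r)$ for the open Euclidean ball and $\be_1,\dots,\be_n$ for the standard basis, and we put $X_I:=\spn\{\be_i\mid i\in I\}$. For a nonempty closed convex set $C$, the symbols $\ri C$, $\rbd C$, and $C^\infty$ denote its relative interior, relative boundary, and recession cone, and $\pa C:=\spn(C-C)$. Its indicator function, support function, distance function, and projection are $\delta_C$, $\sigma_C$, $\dist(\cdot;C)$, and $P_C$. The polar of a cone $K$ is $K^\circ$. A \emph{polytope} is the convex hull of a nonempty finite set.

Let $\Gamma(\R^n)$ be the class of proper, lower semicontinuous, convex functions on $\R^n$. For $f\in\Gamma(\R^n)$ we have $f^{**}=f$, and $v\in\partial f(x)$ if and only if $x\in\partial f^*(v)$. The recession function of $f$ is the support function of $D_f=\cl(\dom f^*)$, and $D_{\delta_\Omega}=(\Omega^\infty)^\circ$ for a nonempty closed convex set $\Omega$; see \cite[Theorems~12.2, 13.3, 23.5 and Corollary~14.2.1]{R70}.

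\begin{definition}
Let $\Omega\subset\R^n$ be a nonempty closed convex set, let $f\in\Gamma(\R^n)$, and let $\emptyset\neq I\subset\{1,\dots,n\}$.
\begin{enumerate}[\rm (i)]
\item The \emph{limiting normal cone at infinity} $N^M(\infty_I;\Omega)$ consists of all limits of vectors $v_k\in N(x_k;\Omega)$, where $x_k\in\Omega$ and $\|\pi_I(x_k)\|\to\infty$; see \cite{BN,KNP}. Here $N(x;\Omega)$ is the normal cone of convex analysis.
\item The \emph{limiting subdifferential at infinity with respect to $I$} is
\[
\partial^Mf(\infty_I):=\{v\in\R^n\mid (v,-1)\in N^M(\infty_I;\epi f)\}.
\]
\end{enumerate}
\end{definition}

The set $N^M(\infty_I;\Omega)$ contains $0$ if $\pi_I(\Omega)$ is unbounded, and is empty otherwise. The normals to $\epi f$ over $x$ with negative last coordinate are the positive multiples of $(v,-1)$ with $v\in\partial f(x)$. Hence (ii) agrees with \eqref{eq: partial}, and $N^M(\infty_I;\Omega)=\partial^M\delta_\Omega(\infty_I)$.

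Since $f^*$ may be infinite at the points of interest, we use its Moreau envelopes
\[
g_\varepsilon(w):=\max_{x\in\R^n}\Big\{\langle w,x\rangle-f(x)-\frac\varepsilon2\|x\|^2\Big\},\qquad \varepsilon>0.
\]
These are finite convex functions that increase pointwise to $f^*$ as $\varepsilon\searrow0$. Let $x_\varepsilon(w)$ be the unique maximizer. The following facts are standard.

\begin{lemma}\label{lem: envelope}
Let $w\in\R^n$ and $w_\varepsilon:=w-\varepsilon x_\varepsilon(w)$. Then $x_\varepsilon(w)\in\partial g_\varepsilon(w)$, $w_\varepsilon\in\partial f(x_\varepsilon(w))$, and $w_\varepsilon\to P_{D_f}(w)$ as $\varepsilon\searrow0$.
\end{lemma}

\begin{proof}
The two inclusions follow from the definition of $g_\varepsilon$ and the optimality condition. The second gives $w\in w_\varepsilon+\varepsilon\partial f^*(w_\varepsilon)$, so $w_\varepsilon$ minimizes $\varepsilon f^*+\frac12\|\cdot-w\|^2$. If $\ell$ is an affine minorant of $f^*$, then
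\[
\varepsilon\ell(w_\varepsilon)+\tfrac12\|w_\varepsilon-w\|^2\le\varepsilon f^*(u)+\tfrac12\|u-w\|^2\quad\text{for all }u\in\dom f^*.
\]
Thus $w_\varepsilon$ stays bounded as $\varepsilon\searrow0$, and each cluster point is a point of $D_f$ nearest to $w$.
\end{proof}

\section{The Field of Bounded Directions}

Throughout this section, $f\in\Gamma(\R^n)$. It is convenient to treat all linear functionals of $x$ at once.

\begin{definition}
For $v\in D_f$, let $E_f(v)$ be the set of all $e\in\R^n$ for which there exist $r,c>0$ such that
\[
|\langle e,x\rangle|\le c\quad\text{whenever}\quad\partial f(x)\cap B(v;r)\ne\emptyset.
\]
We call $E_f$ the \emph{field of bounded directions} of $f$.
\end{definition}

Each $E_f(v)$ is a linear subspace. Applying the definition to a basis, we find $r,L>0$ such that
\begin{equation}\label{eq: uniform}
|\langle e,x\rangle|\le L\|e\|\quad\text{whenever } e\in E_f(v)\text{ and }\partial f(x)\cap B(v;r)\ne\emptyset.
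\end{equation}
All subgradients of $f$ lie in $D_f$, so
\begin{equation}\label{eq: encode}
\partial^Mf(\infty_I)=\{v\in D_f\mid X_I\not\subset E_f(v)\}=\bigcup_{i\in I}\partial^Mf(\infty_{\{i\}}).
\end{equation}
The first equality remains valid if $\pi_I$ is replaced by any linear map $A$ and $X_I$ by the range of $A^\top$.

\subsection{Basic Properties}

We first express $E_f$ through values of the conjugate. The inequalities below are read in $\R\cup\{\infty\}$.

\begin{proposition}\label{prop: criterion}
For $v\in D_f$ and a subspace $X\subset\R^n$, the following are equivalent:
\begin{enumerate}[\rm (i)]
\item $X\subset E_f(v)$;
\item there exist $r,L>0$ such that, for each $w\in B(v;r)$ and all small $\varepsilon>0$ (depending on $w$),
\[
g_\varepsilon(w)\le g_\varepsilon(w+e)+L\|e\|\quad\text{for all }e\in X;
\]
\item there exist $r,L>0$ such that $f^*(w)\le f^*(w+e)+L\|e\|$ for all $w\in B(v;r)$ and $e\in X$;
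\item there exist $r,c>0$ such that $f^*(w+e)\le f^*(w)+c$ for all $w\in B(v;r)$ and $e\in X$ with $\|e\|\le r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i), take $r,L$ from \eqref{eq: uniform}, and let $w\in B(v;r)$. Since $v\in D_f$, we have $P_{D_f}(w)\in B(v;r)$. By Lemma~\ref{lem: envelope}, the bound \eqref{eq: uniform} applies to $x_\varepsilon(w)$ for small $\varepsilon$. The subgradient inequality for $g_\varepsilon$ at $w$ now gives (ii).

Letting $\varepsilon\searrow0$ in (ii) gives (iii). Applying (iii) at $w+e$ with the vector $-e$ gives (iv) with radius $r/2$.

Finally, assume (iv) and let $w\in\partial f(x)\cap B(v;r)$. Then $x\in\partial f^*(w)$, so $\langle e,x\rangle\le f^*(w+e)-f^*(w)\le c$ for all $e\in X$ with $\|e\|\le r$. This gives (i).
\end{proof}

\begin{remark}\label{rem: bounded}
If $f_1,f_2\in\Gamma(\R^n)$ and $f_1\le f_2\le f_1+c$ for a constant $c$, then $f_1^*-c\le f_2^*\le f_1^*$. Hence $D_{f_1}=D_{f_2}$, and $E_{f_1}=E_{f_2}$ by (iv).
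\end{remark}

\subsection{Rigidity on Polytopes}

Let $D\subset\R^n$ be a nonempty closed convex set. A \emph{field} on $D$ assigns a linear subspace $E(v)\subset\R^n$ to each $v\in D$.

\begin{definition}
A polytope $Q\subset D$ is \emph{$E$-inward} if
\[
\big(q+E(q)\big)\cap\ri Q\ne\emptyset\quad\text{for every vertex $q$ of }Q.
\]
The field $E$ is \emph{admissible} if it has the following properties:
\begin{enumerate}
\item[(A1)] for each $v\in D$, we have $E(w)\supset E(v)$ for all $w\in D$ near $v$;
\item[(A2)] $E=\pa D$ on $\ri D$, and for each $v\in D$ and $e\in E(v)$ we have $v+te\in D$ for small $t>0$;
\item[(A3)] $E$ is constant on every $E$-inward polytope.
\end{enumerate}
\end{definition}

For instance, a segment $[v,w]\subset D$ is $E$-inward exactly when $w-v\in E(v)\cap E(w)$. Note also that (A2) implies $E(v)\subset\pa D$ for all $v\in D$.

\begin{lemma}\label{lem: inward}
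Let $E$ be a field on $D$, and let $Q$ be an $E$-inward polytope.
\begin{enumerate}[\rm (i)]
\item If $\langle y,\cdot\rangle$ attains its maximum over $Q$ at a vertex $q$ with $y\perp E(q)$, then it is constant on $Q$. Consequently, $\pa Q\subset\sum_qE(q)$, where $q$ runs over the vertices.
\item If $E$ satisfies {\rm(A2)}, then $Q\subset\ri D$ or $Q\subset\rbd D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The maximum is also attained at a point of $(q+E(q))\cap\ri Q$, which forces constancy. This applies in particular to every $y$ orthogonal to $\sum_qE(q)$.

(ii) Suppose that $Q$ meets $\ri D$. Then $\ri Q\subset\ri D$ by \cite[Corollary~6.5.2]{R70}. For a vertex $q$, choose $p\in\ri Q$ with $q-p\in E(q)$. By (A2), $q':=q+t(q-p)\in D$ for some $t>0$. Hence $q=(q'+tp)/(1+t)\in\ri D$.
\end{proof}

By (ii), once (A2) is known, it suffices to check (A3) for polytopes in $\rbd D$.

\begin{theorem}\label{thm: necessity}
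For every $f\in\Gamma(\R^n)$, the field $E_f$ is admissible on $D_f$.
\end{theorem}

\begin{proof}
Property (A1) follows from \eqref{eq: uniform}.

If $v\in\ri D_f$, then near $v$ the function $f^*$ is bounded on the affine hull of $D_f$ and infinite off it. So Proposition~\ref{prop: criterion}(iv) holds with $X=\pa D_f$. Now let $v\in D_f$ and $e\in E_f(v)$ be arbitrary, and take $w_k\in\dom f^*$ with $w_k\to v$. By the same criterion, for small $t>0$ we have $w_k+te\in\dom f^*$ for all large $k$. Hence $v+te\in D_f$, and (A2) follows.

For (A3), let $Q$ be $E_f$-inward with vertices $q_1,\dots,q_m$, and choose $p_i\in(q_i+E_f(q_i))\cap\ri Q$. There exists $\theta\in(0,1)$ such that
\[
p_i\in\theta u+(1-\theta)Q\quad\text{for all }u\in Q\text{ and all }i.
\]
By Proposition~\ref{prop: criterion}(ii), there exist $r,c>0$ with the following property. For each $z\in B(0;r)$ and all small $\varepsilon$, the finite convex function $\varphi:=g_\varepsilon(\cdot+z)$ satisfies $\varphi(q_i)\le\varphi(p_i)+c$ for all $i$. Choose $i$ with $\varphi(q_i)=\max_Q\varphi$. For every $u\in Q$, convexity gives
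\[
\max_Q\varphi-c\le\varphi(p_i)\le\theta\varphi(u)+(1-\theta)\max_Q\varphi,
\]
so $\max_Q\varphi\le\varphi(u)+c/\theta$. Letting $\varepsilon\searrow0$, we obtain
\begin{equation}\label{eq: harnack}
f^*(u'+z)\le f^*(u+z)+c/\theta\quad\text{for all }u,u'\in Q,\ z\in B(0;r).
\end{equation}
Fix $u,u'\in Q$, and let $c'$ be the constant in Proposition~\ref{prop: criterion}(iv) for $E_f(u)$ at $u$. For all small $z\in\R^n$ and $e\in E_f(u)$, two applications of \eqref{eq: harnack} give
\[
f^*(u'+z+e)\le f^*(u+z+e)+\frac c\theta\le f^*(u+z)+c'+\frac c\theta\le f^*(u'+z)+c'+\frac{2c}\theta.
\]
Thus $E_f(u)\subset E_f(u')$, and equality follows by symmetry.
\end{proof}

For a field $E$ on $D$, put $D^{(d)}:=\{v\in D\mid\dim E(v)=d\}$. Under (A1), the restriction of $E$ to each $D^{(d)}$ is locally constant.

\begin{corollary}\label{cor: cells}
The field $E_f$ takes at most countably many values. The \emph{cells}
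\[
Z(v):=\{w\in D_f\mid w-v\in E_f(v),\ E_f(w)=E_f(v)\},\qquad v\in D_f,
\]
partition $D_f$, and each $Z(v)$ is convex and open in $v+E_f(v)$. The set $\partial^Mf(\infty_I)$ is the union of the cells $Z$ with $X_I\not\subset\spn(Z-Z)$.
\end{corollary}

\begin{proof}
Countability follows from local constancy on the sets $D^{(d)}$ and the Lindel\"of property. The cells are the classes of an equivalence relation. Two points of a cell span an inward segment, so the cell is convex by (A3). If $w\in Z(v)$ and $e\in E_f(v)$, then (A1) and (A2) show that $[w,w+te]$ is inward for small $t>0$. Hence $w+te\in Z(v)$, which proves openness. The last assertion is \eqref{eq: encode}.
\end{proof}

\begin{example}\label{ex: basic}
If $f$ is polyhedral, then $f^*$ is the sum of a finite convex function and the indicator function of the polyhedron $D_f$. By Proposition~\ref{prop: criterion}(iv) and (A2), the cells are the relative interiors of the faces of $D_f$.

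In general the cells subdivide the faces. For $a>0$, let $f_a(x):=a|x_1|$ if $x_2\ge x_1^2$, and $f_a(x):=\infty$ otherwise. Neither $\dom f_a$ nor $D_{f_a}=\R\times\R_-$ depends on $a$. For $x_1\ne0$, the subgradients are $(a\operatorname{sign}x_1,0)+t(2x_1,-1)$, with $t\ge0$ on the parabola and $t=0$ above it. Therefore
\[
\partial^Mf_a(\infty_{\{1\}})=\{(u,0)\mid |u|\ge a\},
\]
and $(-a,a)\times\{0\}$ is a cell.
\end{example}

\section{Realization by Convex Functions}

We now show that Theorem~\ref{thm: necessity} contains every restriction on $E_f$. The conjugate $f^*$ will be a series of finite convex functions, as in the usual condensation of singularities. The main work lies in constructing one term.

\subsection{Two Lemmas}

The first lemma gives a convex function that is stationary along the field on prescribed compact sets, and has a kink at a given point in every direction outside the field.

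\begin{lemma}\label{lem: kink}
Let $E$ be an admissible field on $D$, and let $\bar v\in D$. Let $C_1,\dots,C_m\subset D$ be compact, and let $E_1,\dots,E_m$ be subspaces with $E_j\subset E(w)$ for all $w\in C_j$. Then there exists a convex function $h:\R^n\to\R_+$ with $h(\bar v)=0$ such that
\begin{align}
&\partial h(w)\subset E_j^\perp\quad\text{for all }w\in C_j,\ j=1,\dots,m,\label{eq: flat}\\
&h(\bar v+e)+h(\bar v-e)\ge\dist(e;E(\bar v))\quad\text{for all }e\in\R^n.\label{eq: kink}
\end{align}
\end{lemma}

\begin{proof}
After a translation we may assume $\bar v=0$. Let $\mathcal H$ be the class of all finite convex functions on $\R^n$ satisfying \eqref{eq: flat}. It contains the constants and is closed under sums, nonnegative multiples, and finite maxima. Put
\[
S:=\spn\bigcup_{h\in\mathcal H}\partial h(0),\qquad V:=S^\perp.
\]
The goal of Steps 1--3 is to prove $V\subset E(0)$. For $h\in\mathcal H$ and $x\in\partial h(0)$, define
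\[
p_{h,x}(w):=h(w)-h(0)-\langle x,w\rangle\ge0.
\]
Sums and nonnegative multiples of these functions are again of this form. Let $W$ be their common zero set, and put
\[
A:=\{0\}\cup\bigcup_{j=1}^m(W\cap C_j).
\]
This is a compact subset of $D\cap W$.

\smallskip
\emph{Step 1: $W\subset V$, and $E_j\subset V$ whenever $C_j$ meets $W$.}
Let $w\in W$, $h\in\mathcal H$, and $x\in\partial h(0)$. The function $\hat h:=\max\{h,h(0)\}$ belongs to $\mathcal H$, and both $0$ and $x$ lie in $\partial\hat h(0)$. Hence $\langle x,w\rangle=p_{\hat h,0}(w)-p_{\hat h,x}(w)=0$, so $w\in V$. Moreover, $p_{h,x}(w)=0$ implies $x\in\partial h(w)$. If $w\in C_j$, this gives $x\perp E_j$. Thus $E_j\subset V$.

\smallskip
\emph{Step 2: for each nonzero $y\in V$ there exist $j$ and $w\in W\cap C_j$ with $\langle y,w\rangle=\sigma_A(y)$ and $y\notin E_j^\perp$.}
Suppose this fails for some $y$, and put $\beta:=\sigma_A(y)\ge0$. Let $C$ be the union of those $C_j$ for which $S+\R y\not\subset E_j^\perp$. If such a set $C_j$ meets $W$, then $S\subset E_j^\perp$ by Step~1, so $y\notin E_j^\perp$. Our supposition therefore gives $\langle y,\cdot\rangle<\beta$ on the compact set $W\cap C$. Choose $\alpha$ such that
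\[
\langle y,\cdot\rangle<\alpha\ \text{ on }W\cap C,\qquad \alpha=0\ \text{ if }\beta=0,\qquad 0<\alpha<\beta\ \text{ if }\beta>0.
\]
The compact set $\{w\in C\mid\langle y,w\rangle\ge\alpha\}$ is disjoint from $W$. Hence a finite sum of functions $p_{h,x}$ is positive on it. After scaling, we obtain $h\in\mathcal H$ and $x\in\partial h(0)$ with
\[
p_{h,x}(w)>\langle y,w\rangle-\alpha\quad\text{for all }w\in C.
\]
Define
\[
\ell(w):=h(0)+\langle x+y,w\rangle-\alpha,\qquad \tilde h:=\max\{h,\ell\}.
\]
We have $h>\ell$ on $C$, so $\partial\tilde h=\partial h$ there. For each remaining index $j$, we have $\nabla\ell=x+y\in E_j^\perp$. Consequently $\tilde h\in\mathcal H$. Also $\tilde h(0)=h(0)$ and $x\in\partial\tilde h(0)$.

If $\beta=0$, then $\ell(0)=\tilde h(0)$, so $x+y\in\partial\tilde h(0)\subset S$. Thus $y\in S\cap V=\{0\}$, a contradiction. If $\beta>0$, take $w\in A$ with $\langle y,w\rangle=\beta$. Then
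\[
p_{\tilde h,x}(w)\ge\ell(w)-h(0)-\langle x,w\rangle=\beta-\alpha>0,
\]
which contradicts $w\in W$.

\smallskip
\emph{Step 3: $V\subset E(0)$.}
We may assume $V\ne\{0\}$. For a unit vector $y\in V$, take $j$ and $w$ from Step~2, and choose $e\in E_j\subset V\cap E(w)$ with $\langle y,e\rangle>0$. By (A1) and (A2), for small $t>0$ the point $q_y:=w+te$ satisfies
\[
q_y\in D\cap V,\qquad w\in\big(q_y+E(q_y)\big)\cap A,\qquad\langle y,q_y\rangle>\sigma_A(y).
\]
With $q_y$ fixed, the strict inequality persists for nearby unit vectors. By compactness of the unit sphere of $V$, the convex hull $Q$ of finitely many points $q_y$ satisfies $\sigma_Q>\sigma_A$ on $V\setminus\{0\}$. Hence $A$ lies in the interior of $Q$ relative to $V$. In particular, $Q$ is $E$-inward, $0\in Q$, and $\pa Q=V$. By (A3), $E$ equals $E(0)$ at every vertex of $Q$. Lemma~\ref{lem: inward}(i) now gives $V\subset E(0)$.

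\smallskip
\emph{Step 4: construction of $h$.}
Choose finitely many $h_i\in\mathcal H$ and $x_i\in\partial h_i(0)$ such that the $x_i$ span $S$. Choose $\lambda>0$ with $\lambda\sum_i|\langle x_i,e\rangle|\ge\|P_S(e)\|$ for all $e$. The function
\[
h:=\lambda\sum_i\max\{h_i-h_i(0),0\}
\]
belongs to $\mathcal H$, is nonnegative, and vanishes at $0$. Finally,
\[
h(e)+h(-e)\ge\lambda\sum_i|\langle x_i,e\rangle|\ge\dist(e;V)\ge\dist(e;E(0)).\qedhere
\]
\end{proof}

The second lemma controls the field produced by a series.

\begin{lemma}\label{lem: series}
Let $D\subset\R^n$ be a nonempty closed convex set, and let $h_k:\R^n\to\R_+$ be countably many convex functions. Suppose that $g:=\delta_D+\sum_kh_k$ is finite on $\ri D$, and put $f:=g^*$. Then $f\in\Gamma(\R^n)$, $f^*=g$, and $D_f=D$. Moreover, the following hold for $v\in D$.
\begin{enumerate}[\rm (i)]
\item Let $X$ be a subspace and $U$ a neighborhood of $v$. Suppose that for each $w\in U\cap D$ and $e\in X$ we have $w+te\in D$ for small $t>0$. Suppose also that, for all but finitely many $k$, we have $h_k(w)=h_k(w')$ whenever $w,w'\in U\cap D$ and $w-w'\in X$. Then $X\subset E_f(v)$.
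\item If $e\in E_f(v)$, then there exist $r,t,c>0$ such that
\[
h_k(w+te)+h_k(w-te)-2h_k(w)\le c\quad\text{for all $k$ and all }w\in D\cap B(v;r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is the supremum of its partial sums, and $\ri D\subset\dom g\subset D$. So $g\in\Gamma(\R^n)$, and the first assertions follow.

(i) Choose $r$ with $B(v;2r)\subset U$. Let $w\in D\cap B(v;r)$ and $e\in X$ with $\|e\|\le r$. The largest $t\in[0,1]$ with $w+te\in D$ must equal $1$, by the first hypothesis. Hence $g(w+e)\le g(w)+c$, where $c$ bounds the sum of the finitely many exceptional terms on $B(v;2r)$. For $w\notin D$ this inequality is trivial. Now apply Proposition~\ref{prop: criterion}.

(ii) By Proposition~\ref{prop: criterion}(iv), there exist $r,t,c>0$ with $g(w\pm te)\le g(w)+c/2$ on $B(v;r)$. For $w\in\ri D\cap B(v;r)$ all three values are finite, so the displayed second differences sum over $k$ to at most $c$. Each is nonnegative by convexity, and therefore at most $c$. Continuity of $h_k$ extends the bound to $D\cap B(v;r)$.
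\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm: main}
Let $E$ be a field on a nonempty closed convex set $D\subset\R^n$. The following are equivalent:
\begin{enumerate}[\rm (i)]
\item $E$ is admissible;
\item $D=D_f$ and $E=E_f$ for some $f\in\Gamma(\R^n)$;
\item $D=D_f$ and $E=E_f$ for some real analytic convex function $f:\R^n\to\R$ with $1$-Lipschitz gradient.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm: necessity}, only the implication (i)$\Rightarrow$(iii) remains.

\smallskip
\emph{Step 1: the series.}
By (A1), each $a\in D$ is the center of an open ball $U$ such that $E\supset E(a)$ on $D\cap\cl U$. Cover each $D^{(d)}$ by countably many such balls centered in $D^{(d)}$. List all of them, with repetitions if necessary, as $U_1,U_2,\dots$, with centers $a_j$. Put $C_j:=D\cap\cl U_j$ and $E_j:=E(a_j)$. Comparing dimensions, we see that
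\begin{equation}\label{eq: cover}
\text{for every $v\in D$ there exists $j$ with $v\in U_j$ and $E(v)=E_j$.}
\end{equation}
Choose a countable set $\Sigma\subset D$ such that $\Sigma\cap D^{(d)}$ is dense in $D^{(d)}$ for each $d$. Let $v_1,v_2,\dots$ be a sequence in $\Sigma$ that takes every value in $\Sigma$ infinitely often. For $k\ge1$, let $h_k$ be $k$ times the function given by Lemma~\ref{lem: kink} for $v_k$ and the pairs $(C_j,E_j)$, $j\le k$. Put
\[
h_0:=\tfrac12\|\cdot\|^2,\qquad g:=\delta_D+\sum_{k\ge0}h_k,\qquad f_0:=g^*.
\]
Let $v\in\ri D$, and take $j$ from \eqref{eq: cover}, so that $E_j=\pa D$. For $k\ge j$ and $x\in\partial h_k(v)$, we have
\[
0=h_k(v_k)\ge h_k(v)+\langle x,v_k-v\rangle=h_k(v).
\]
Thus $g$ is finite on $\ri D$, and Lemma~\ref{lem: series} applies.

\smallskip
\emph{Step 2: $E(v)\subset E_{f_0}(v)$ for all $v\in D$.}
Take $j$ from \eqref{eq: cover}. If $w,w'\in U_j\cap D$ and $w-w'\in E_j$, the subgradient inequalities at $w$ and $w'$ give $h_k(w)=h_k(w')$ for $k\ge j$. Together with (A2), this verifies the hypotheses of Lemma~\ref{lem: series}(i) for $X=E_j$ and $U=U_j$.

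\smallskip
\emph{Step 3: $E_{f_0}(v)\subset E(v)$ for all $v\in D$.}
Let $v\in D^{(d)}$ and $e\in E_{f_0}(v)$, and take $r,t,c$ from Lemma~\ref{lem: series}(ii). Since $E$ is locally constant on $D^{(d)}$, there exists $w\in\Sigma\cap B(v;r)$ with $E(w)=E(v)$. For the infinitely many $k$ with $v_k=w$, inequality \eqref{eq: kink} gives $kt\,\dist(e;E(v))\le c$. Hence $e\in E(v)$.

\smallskip
\emph{Step 4: regularity.}
Since $g-\frac12\|\cdot\|^2$ is convex, $f_0$ is finite and has a $1$-Lipschitz gradient. Let $f$ be the convolution of $f_0$ with the standard Gaussian density. Then $f$ is convex with $1$-Lipschitz gradient, and it is real analytic because $f_0$ grows at most quadratically. Integrating
\[
0\le f_0(x+z)-f_0(x)-\langle\nabla f_0(x),z\rangle\le\tfrac12\|z\|^2
\]
against the Gaussian density gives $0\le f-f_0\le n/2$. By Remark~\ref{rem: bounded}, $D_f=D$ and $E_f=E$.
\end{proof}

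In view of \eqref{eq: encode}, the next corollary lists all families $\{\partial^Mf(\infty_I)\}_I$. We set $X_\emptyset:=\{0\}$.

\begin{corollary}\label{cor: family}
Let $D\subset\R^n$ be a nonempty closed convex set, let $M_1,\dots,M_n\subset D$, and put $J(v):=\{i\mid v\notin M_i\}$. There exists $f\in\Gamma(\R^n)$ with
\[
D_f=D\quad\text{and}\quad\partial^Mf(\infty_I)=\bigcup_{i\in I}M_i\ \text{ for every nonempty }I
\]
if and only if the following conditions hold:
\begin{enumerate}[\rm (i)]
\item each $M_i$ is closed, and $M_i\subset\rbd D$ if $\be_i\in\pa D$;
\item if $v\in D\setminus M_i$, then $v\pm t\be_i\in D$ for some $t>0$;
\item $J$ is constant on each polytope $Q\subset\rbd D$ such that $q+X_{J(q)}$ meets $\ri Q$ for every vertex $q$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $f$ exists, then $J(v)=\{i\mid\be_i\in E_f(v)\}$, and (i)--(iii) follow from Theorem~\ref{thm: necessity}. Conversely, put $E:=\pa D$ on $\ri D$ and $E(v):=X_{J(v)}$ on $\rbd D$. Condition (ii) and convexity of $D$ give (A2). Closedness of the $M_i$ then gives (A1), and (iii) gives (A3). By (i) and (ii), $\be_i\in E(v)$ if and only if $v\notin M_i$. Apply Theorem~\ref{thm: main} and \eqref{eq: encode}.
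\end{proof}

When only one index set is prescribed, segments are the only polytopes needed.

\begin{corollary}\label{cor: single}
Let $D\subset\R^n$ be a nonempty closed convex set, let $M\subset D$, and fix a nonempty index set $I$. There exists $f\in\Gamma(\R^n)$ with $D_f=D$ and $\partial^Mf(\infty_I)=M$ if and only if:
\begin{enumerate}
\item[\rm(S1)] $M$ is closed, and $M\subset\rbd D$ if $X_I\subset\pa D$;
\item[\rm(S2)] for every $v\in\R^n$, the set $(D\setminus M)\cap(v+X_I)$ is convex and open in $v+X_I$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose $f$ exists, so that $D\setminus M=\{v\mid X_I\subset E_f(v)\}$. Then (S1) follows from (A1) and (A2). Two points of a section in (S2) span an inward segment, so the section is convex. It is open by Corollary~\ref{cor: cells}.

Conversely, put $E:=\pa D$ on $\ri D$, $E:=X_I$ on $(\rbd D)\setminus M$, and $E:=\{0\}$ on $M\cap\rbd D$. If $X_I\not\subset\pa D$, then (S2) forces $M=D$. So in all cases $M=\{v\in D\mid X_I\not\subset E(v)\}$. Openness of the sections gives (A2), and closedness of $M$ gives (A1). Let $Q\subset\rbd D$ be an inward polytope with more than one point. None of its vertices lies in $M$, and $\pa Q\subset X_I$ by Lemma~\ref{lem: inward}(i). By (S2), $Q$ is disjoint from $M$, so (A3) holds. Apply Theorem~\ref{thm: main}.
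\end{proof}

\subsection{Sharpness of the Polytope Condition}

The next example shows that (A3) must be imposed on polytopes with arbitrarily many vertices, even for $n=3$.

\begin{example}\label{ex: polygon}
Let $D:=\R^2\times\R_+$ and $\Pi:=\R^2\times\{0\}$. Let $q_1,\dots,q_m$ be the consecutive vertices of a regular $m$-gon in $\Pi$, with $m\ge3$ and indices taken modulo $m$. Put $d_i:=\frac12(q_{i+1}+q_{i+2})-q_i$. The line $q_i+\R d_i$ passes through the relative interior of the polygon and cuts off only the vertex $q_{i+1}$. So there exists $y_i\in\Pi$ with $y_i\perp d_i$ and
\[
\langle y_i,q_i\rangle>\langle y_i,q_l\rangle\quad\text{for }l\ne i,i+1.
\]
Choose disjoint open discs $U_i\subset\Pi$ around the $q_i$, so small that these inequalities hold for arbitrary points of $U_i$ and $U_l$. Define $E:=\R^3$ on $D\setminus\Pi$, $E:=\R d_i$ on $U_i$, and $E:=\{0\}$ on the rest of $\Pi$. Then (A1) and (A2) hold.

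Let $Q\subset\Pi$ be an inward polytope with more than one point. Its vertices lie in the discs. Suppose it has a vertex in $U_i$ and none in $U_{i+1}$. Then $\langle y_i,\cdot\rangle$ is maximized over $Q$ at a vertex in $U_i$, and is constant on $Q$ by Lemma~\ref{lem: inward}(i). Hence $Q\subset U_i$. Therefore $Q$ either lies in one disc or has a vertex in every disc.

It follows that $E$ is constant on every inward polytope with fewer than $m$ vertices. The $m$-gon is inward and $E$ is not constant on it, so $E$ is not the field of any convex function. The same argument shows that $E$ becomes admissible if it is replaced by $\{0\}$ on any one disc.
\end{example}

For $m=4$ the obstruction involves only coordinate directions.

\begin{example}\label{ex: square}
Take $q_1=-q_3=(3,1,0)$ and $q_2=-q_4=(-1,3,0)$. Then $d_1,d_3$ are parallel to $\be_1$, and $d_2,d_4$ are parallel to $\be_2$. By Corollary~\ref{cor: single}, each of the equalities
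\[
\partial^Mf(\infty_{\{1\}})=\Pi\setminus(U_1\cup U_3),\qquad\partial^Mf(\infty_{\{2\}})=\Pi\setminus(U_2\cup U_4)
\]
holds for some convex function with $D_f=D$. By Corollary~\ref{cor: family}, no such function satisfies both.

More generally, let $f\in\Gamma(\R^3)$ with $\pm q_1,\pm q_2\in D_f$. Suppose that the first variable stays bounded whenever subgradients tend to $\pm q_1$, and the second stays bounded whenever they tend to $\pm q_2$. Then the square is $E_f$-inward, so $\be_1,\be_2\in E_f(0)$. Thus both variables are bounded along every stationary sequence of $f$.
\end{example}

\section{Normal Cones at Infinity of Convex Sets}

For an indicator function the conjugate is sublinear, and the construction of Section~4 does not preserve this property. For one index set, explicit sublinear terms can be used instead.

\begin{theorem}\label{thm: sets}
Let $K\subset\R^n$ be a nonempty closed convex cone, let $D:=K^\circ$, and fix a nonempty index set $I$. For a set $M\subset\R^n$, the following are equivalent:
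\begin{enumerate}[\rm (i)]
\item $M=N^M(\infty_I;\Omega)$ for a closed convex set $\Omega$ with $\Omega^\infty=K$ and $\pi_I(\Omega)$ unbounded;
\item $M$ is a cone with $0\in M\subset D$ that satisfies {\rm(S1)} and {\rm(S2)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor: single}, applied to $\delta_\Omega$, shows that (i) implies (ii). Assume (ii), and put $X:=X_I$ and $G:=D\setminus M$. Unboundedness of $\pi_I(\Omega)$ will follow from $0\in M$. If $X\not\subset\pa D$, then $M=D$, and $\Omega:=K$ works by (A2) and \eqref{eq: encode}. So assume $X\subset\pa D$, and hence $M\subset\rbd D$. Define
\begin{align*}
M_0&:=\{v\in M\mid v+e\in D\text{ for all sufficiently small }e\in X\},\\
C_k&:=\{w\in D\mid\|w\|\le k,\ \dist(w;M)\ge1/k\},\\
C_k'&:=\{w\in D\mid\|w\|\le k,\ \dist(w;\rbd D)\ge1/k\}.
\end{align*}

\emph{Step 1: separation.}
Let $v\in M_0$ and $H:=X+\R_+v$. We claim that there exists $z\in\R^n$ such that
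\begin{equation}\label{eq: separation}
P_X(z)\ne0,\qquad\langle z,\cdot\rangle<0\text{ on }G\cap H,\qquad\langle z,v\rangle\ge0,\qquad\langle z,v\rangle=0\text{ if }v\notin X.
\end{equation}
Suppose first that $v\in X$, so $H=X$. The set $G\cap X$ is convex, open in $X$, and invariant under positive scaling, and it does not contain $v$. Separation in $X$ gives the claim, which is trivial if this set is empty.

Suppose next that $v\notin X$. By (S2), there exists a nonzero $a\in X$ with $\langle a,w-v\rangle<0$ for all $w\in G\cap(v+X)$. Choose $z\in a+X^\perp$ with $\langle z,v\rangle=0$. Then $\langle z,\cdot\rangle<0$ on $G\cap(v+X)$, and by scaling on $(G\cap H)\setminus X$. If $w\in G\cap X$, then $w+tv\in G$ for small $t>0$, because $D$ is a convex cone and $M$ is closed. Hence $\langle z,w\rangle=\langle z,w+tv\rangle<0$.

\smallskip
\emph{Step 2: the series.}
Let $(v_k)$ run through a countable dense subset $\Sigma$ of $M_0$, taking each value infinitely often. (If $M_0=\emptyset$, the series below is empty.) Take $H_k$ and $z_k$ from Step~1 for $v_k$. Scale $z_k$ so that $\|P_X(z_k)\|\ge k$ and $\langle z_k,v_k\rangle$ is either $0$ or at least $1$. The compact set $\{w\in C_k\mid\langle z_k,w\rangle\ge0\}$ is disjoint from the closed convex cone $H_k$. So there exists $\lambda_k>0$ with
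\begin{equation}\label{eq: domination}
\langle z_k,\cdot\rangle\le\lambda_k\dist(\cdot;H_k)\quad\text{on }C_k.
\end{equation}
Since $v_k\in\rbd D$, there exists $b_k$ with $\langle b_k,v_k\rangle=0$ and $\langle b_k,\cdot\rangle<0$ on $\ri D$. Since $v_k\in M_0$, we have $b_k\perp X$, and so $b_k\perp H_k$. Choose $\mu_k>0$ so large that the sublinear function
\[
h_k(w):=\max\big\{0,\ \lambda_k\dist(w;H_k)+\mu_k\langle b_k,w\rangle,\ \langle z_k,w\rangle+\mu_k\langle b_k,w\rangle\big\}
\]
vanishes on the compact set $C_k'\subset\ri D$. Then $g:=\delta_D+\sum_kh_k$ is sublinear, lower semicontinuous, and finite on $\ri D$. By \cite[Theorem~13.2]{R70}, $f:=g^*$ is the indicator function of a nonempty closed convex set $\Omega$. Lemma~\ref{lem: series} gives $(\Omega^\infty)^\circ=D$, so $\Omega^\infty=K$.

\smallskip
\emph{Step 3: $N^M(\infty_I;\Omega)\subset M$.}
By \eqref{eq: domination}, on $C_k$ the function $h_k$ equals the maximum of its first two entries, which is invariant under translations by $X$. Each $v\in G$ has a neighborhood $U$ with $U\cap D\subset C_k$ for all large $k$. By (S2) and Lemma~\ref{lem: series}(i), $X\subset E_f(v)$.

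\smallskip
\emph{Step 4: $M\subset N^M(\infty_I;\Omega)$.}
If $v\in M\setminus M_0$, then $X\not\subset E_f(v)$ by (A2) and convexity of $D$. Since $N^M(\infty_I;\Omega)$ is closed, it remains to consider $v\in\Sigma$. Suppose $X\subset E_f(v)$. Whenever $v_k=v$, we have $h_k=\max\{0,\langle z_k,\cdot\rangle\}$ on $H_k\supset v+X$.

If $\langle z_k,v\rangle=0$ for infinitely many such $k$, then for these $k$,
\[
h_k(v+t\be_i)+h_k(v-t\be_i)-2h_k(v)=t|\langle z_k,\be_i\rangle|\qquad(i\in I,\ t>0).
\]
This contradicts Lemma~\ref{lem: series}(ii), since $\|P_X(z_k)\|\ge k$. Otherwise $h_k(v)\ge1$ for infinitely many $k$, so $g(v)=\infty$, and $v\in X$ by \eqref{eq: separation}. But Proposition~\ref{prop: criterion}(iii) with $e=-v$ gives $g(v)\le g(0)+L\|v\|<\infty$, again a contradiction.
\end{proof}

Let $T(\infty_I;\Omega)$ be the Clarke tangent cone at infinity. For closed convex $\Omega$, by \cite[Proposition~3.2(i)]{BN}, it consists of those $u$ for which $\dist(u;T(x;\Omega))\to0$ as $\|\pi_I(x)\|\to\infty$ with $x\in\Omega$. Here $T(x;\Omega)=N(x;\Omega)^\circ$.

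\begin{corollary}\label{cor: tangent}
The cones $T(\infty_I;\Omega)$, for closed convex sets $\Omega$ with $\Omega^\infty=K$ and $\pi_I(\Omega)$ unbounded, are exactly the polars of the cones $M$ in Theorem~\ref{thm: sets}{\rm(ii)}.
\end{corollary}

\begin{proof}
By the Moreau decomposition, $\dist(u;T(x;\Omega))=\max\{\langle v,u\rangle\mid v\in N(x;\Omega),\ \|v\|\le1\}$; see \cite[Lemma~2.2]{BN}. By compactness of the unit ball, this tends to $0$ if and only if $u\in N^M(\infty_I;\Omega)^\circ$.
\end{proof}

\begin{example}
Let $n=4$, $I=\{1\}$, and $K=\{0\}\times\mathcal L$, where $\mathcal L\subset\R^3$ is the Lorentz cone. For any nonempty closed cone $\Lambda$ in the boundary of $\mathcal L^\circ$, the set $M=\R\times\Lambda$ satisfies (S1) and (S2). So there is a closed convex set with
\[
\Omega^\infty=\{0\}\times\mathcal L,\qquad N^M(\infty_I;\Omega)=\R\times\Lambda,\qquad T(\infty_I;\Omega)=\{0\}\times\Lambda^\circ.
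\]
For instance, $\Lambda$ may be the cone over a Cantor subset of a circle.
\end{example}

\begin{remark}\label{rem: homogeneous}
For several index sets at once, convex sets obey further restrictions. On $D=\R^2\times\R_+$, let $E:=\R\be_1$ on $U_1:=\{(u_1,u_2,0)\mid2|u_2|<u_1\}$ and $E:=\R\be_2$ on $U_2:=\{(u_1,u_2,0)\mid2|u_1|<u_2\}$. Let $E:=\{0\}$ on the rest of the boundary and $E:=\R^3$ in the interior.

This scale-invariant field is admissible. Indeed, let $Q\subset\rbd D$ be inward with more than one point. The function $\max\{-u_1,-u_2\}$ attains its maximum over $Q$ at a vertex, which by symmetry we may assume lies in $U_1$. This vertex also maximizes $-u_2$. By Lemma~\ref{lem: inward}(i), $Q$ is a segment parallel to $\be_1$, so both of its endpoints lie in $U_1$.

However, $E$ is not the field of any $\delta_\Omega$. Otherwise Proposition~\ref{prop: criterion}(iii) would make $\sigma_\Omega$ finite at $\be_1$ and $\be_2$, and it is finite at the interior point $\be_3$. So it would be bounded on $D$ near $(1,1,0)$. Proposition~\ref{prop: criterion}(iv) would then contradict $E(1,1,0)=\{0\}$.
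\end{remark}

\section{Conclusion}

Conditions (A1)--(A3) describe exactly which linear functionals of the variable can stay bounded, and at which slopes, for a convex function. They therefore determine all families of limiting subdifferentials at infinity with partial escape. For a single index set, the global condition is convexity of the sections of the complement, and the same condition characterizes the limiting normal cones at infinity of convex sets.

We leave the following questions open.
\begin{itemize}
\item \emph{Several index sets for convex sets.} Which scale-invariant admissible fields come from indicator functions? Remark~\ref{rem: homogeneous} shows that an additional condition is needed.
\item \emph{Monotone operators.} The field of bounded directions makes sense for every maximal monotone operator. Our proof of (A3) uses function values. What replaces this condition when there is no potential?
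\item \emph{Semialgebraic realizations.} Is every semialgebraic admissible field the field of a semialgebraic convex function?
\end{itemize}

\end{document}
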